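# Optimal sample complexity of score-based learning for minimum-trace directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that $\Theta(p^2/\Delta^2+\tau^{-2}\log p)$ samples are necessary and sufficient to learn the minimum-trace directed acyclic graph (DAG) of a well-conditioned Gaussian distribution on $p$ variables, where $\Delta$ is the trace gap and $\tau$ is the smallest edge weight. This improves the theorem of Aragam, Amini and Zhou (2019), which needs a superstructure of degree $s$ and whose gap condition requires order $p^2s\log(ep/s)/\Delta^2$ samples. We analyze the same penalized least-squares score, with no superstructure and no bound on Markov blankets. The lower bound holds for every estimator, even at constant degree, so a gap assumption alone cannot give a guarantee when $p\gg n$. We therefore also consider a normalized gap $\mu$, which we call the margin. Its sample complexity is $\Theta(\log p/(\mu\tau)^2)$, attained by the global minimizer of the score. None of the results assumes equal variances or faithfulness.

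## 1 Introduction

Directed acyclic graphs give a compact description of how many variables depend on one another. A common way to learn one is to assign a score to every DAG and search for the best. The search is nonconvex and ranges over superexponentially many orderings, so even its exact solution is difficult to analyze statistically.

In this paper we determine how many samples the least-squares score needs, and show that no other method can learn its target with substantially fewer. The estimator is

$$\widehat B\in\operatorname*{arg\,min}_{B\in\mathbb D}Q(B),\qquad Q(B)=\frac1{2n}\|\mathbf X-\mathbf XB\|_F^2+\rho_\lambda(B).\tag{1}$$

Here $\mathbf X\in\mathbb R^{n\times p}$ holds the observations, $\mathbb D$ consists of all weighted adjacency matrices of DAGs, and $\rho_\lambda$ is a sparsity penalty. This objective also underlies continuous methods such as NOTEARS [24].

Aragam, Amini and Zhou [1] identified the target of (1) as the *minimum-trace DAG* $B_{\min}$, the representation of the distribution with the least total error variance. Their main theorem recovers its support when the search is confined to a superstructure of degree $s$. It assumes $n\gtrsim s\log p$, and also that every competing representation has a trace larger by at least a constant times

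$$p\sqrt{\frac{s\log(ep/s)+\log p}{n}}+\rho_\lambda(B_{\min}).\tag{2}$$

Under their eigenvalue assumptions this gap is bounded by a constant (Lemma 2.1). Hence it is (2) that determines the sample size, and it demands $n\gtrsim p^2s\log(ep/s)/\Delta^2$ for a gap $\Delta$.

**Contributions** Our results are the following.

1. We replace the first term of (2) by $p/\sqrt n$ and remove the superstructure. The global minimizer of (1) is then unique and equals the least-squares fit on the correct graph (Theorem 3.1).
2. We prove the same conclusion under a margin condition that can hold when $p\gg n$. It needs $n\gtrsim\log p/(\mu\tau)^2$, whatever the size of the Markov blankets.
3. We prove that both sample sizes are minimax optimal up to constants (Theorem 4.1). In particular, order $p^2$ samples can be necessary when the degree, the condition number, the edge weights and the gap are all constants.
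4. We introduce two tools: an entropy bound for the Cholesky factors of a matrix over all orderings, with no factor of $\log p$, and an exact embedding of weighted independent set into the minimum-trace problem.

**Previous work** Equal error variances identify the DAG [18], and it can then be found by sorting conditional variances [4, 12]. The sample complexity of this case is studied in [5, 10], and Gao, Tai and Aragam [10] ask whether score-based methods are sample optimal. Sorting extends to variances that increase along the ordering [17]. Chang and Kim [3] show that the generating DAG is then still the minimum-trace DAG. We work with arbitrary minimum-trace DAGs, as in [1], and do not claim better rates for the equal-variance subclass.

For this general problem, the closest result we know is [1, Theorem 3.1]. Related conditions appear in van de Geer and Bühlmann [20] and in [2, 3]. The latter two ask that the ratio of traces exceed one by a constant, whereas Lemma 2.1 bounds this ratio by $1+O(1/p)$ for well-conditioned models. Loh and Bühlmann [15, Section 5.2] normalize the gap by the number of nodes whose parents change, among DAGs consistent with the moral graph. Our margin is a variant of their idea that applies to the unrestricted search. Deng, Lee and Aragam [6] analyze global minimizers of a penalized likelihood in generalized linear DAGs. Their target is a sparsest representation, and they need $n\gtrsim p^4$ up to logarithms. We know of no earlier lower bound that is polynomial in $p$ for minimum-trace DAGs with constant degree, weights and gap.

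## 2 Background

The rows of $\mathbf X$ are independent copies of $X\sim\mathcal N_p(0,\Sigma)$, with $p\ge2$. As in [1], the spectrum is bounded:

$$M^{-1}I\preceq\Sigma\preceq MI.\tag{3}$$

A DAG $B\in\mathbb D$ and a positive diagonal matrix $\Omega$ *represent* $\Sigma$ if $\Sigma=(I-B)^{-T}\Omega(I-B)^{-1}$. Equivalently, $X=B^TX+e$ with $e\sim\mathcal N_p(0,\Omega)$. The set of all representations is $\mathfrak D(\Sigma)$, and we call $\operatorname{tr}\Omega$ the trace of the representation.

**Notation** The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$ and on the number $a$ in Condition 2.1. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The symbols $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

### 2.1 Identifiability

Suppose that a unique $(B_{\min},\Omega_{\min})\in\mathfrak D(\Sigma)$ has the least trace. We measure its separation from the other representations in two ways:

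$$\operatorname{gap}(\Sigma)=\min\big(\operatorname{tr}\Omega-\operatorname{tr}\Omega_{\min}\big),\qquad\operatorname{mar}(\Sigma)=\min\frac{\operatorname{tr}\Omega-\operatorname{tr}\Omega_{\min}}{\|B-B_{\min}\|_F^2}.$$

Both minima range over $(B,\Omega)\in\mathfrak D(\Sigma)$ with $B\ne B_{\min}$. They are positive because $\mathfrak D(\Sigma)$ is finite. There is no competitor exactly when $\Sigma$ is diagonal, and then both are $+\infty$.

**Lemma 2.1.** *If $\Sigma$ is not diagonal, then $\operatorname{gap}(\Sigma)\le M$.*

### 2.2 Superstructures

For an undirected graph $G$, write $B\subset G$ if the skeleton of $B$ is contained in $G$. Let $\widehat B(G)$ minimize $Q$ over the DAGs $B\subset G$. Taking $G$ complete gives (1). The *moral graph* of a DAG joins every two nodes that are adjacent or share a child. Its maximum degree is the largest Markov blanket size.

### 2.3 Regularizer

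We use penalties of the form $\rho_\lambda(B)=\sum_{i,j}\rho_\lambda(|B_{ij}|)$.

**Condition 2.1** (Regularizer). *We have $\rho_\lambda(0)=0$. For some fixed $a\ge1$, the function $\rho_\lambda$ is constant on $[a\lambda,\infty)$ and*

$$a^{-1}\min\{\lambda x,\lambda^2\}\le\rho_\lambda(x)\le a\lambda^2\qquad\text{for all }x\ge0.$$

The $\ell_0$ penalty $\lambda^21(x\ne0)$ satisfies this with $a=1$. The minimax concave penalty (MCP) [22] with parameter $\gamma$, which is used in [1], satisfies it with $a=\max\{2,2/\gamma,\gamma\}$.

## 3 The upper bound: Recovery of minimum-trace DAGs

### 3.1 Assumptions

Fix a confidence parameter $t\in[\log p,p]$ and a signal level $\tau\in(0,1]$. Put

$$\epsilon=\sqrt{t/n},\qquad\nu=\frac{\lambda^2}{\tau^2}+\frac{\epsilon^2}{\lambda^2}.$$

The following conditions involve a constant $C_*$, supplied by Theorem 3.1.

**Condition 3.1** (Identifiability and signal). *The minimum-trace DAG is unique, its nonzero weights are at least $\tau$ in absolute value, and $C_*\epsilon\le\lambda\le\tau/C_*$.*

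**Condition 3.2** (Separation). *At least one of the following holds:*

(a) $\operatorname{gap}(\Sigma)\ge C_*\,p/\sqrt n+2\rho_\lambda(B_{\min})$;

(b) $\operatorname{mar}(\Sigma)\ge C_*\nu$.

### 3.2 First main result: Exact recovery without a superstructure

Let $\widehat B^o$ be the oracle estimator, which regresses each variable on its parents in $B_{\min}$ by ordinary least squares.

**Theorem 3.1.** *There is a constant $C_*=C_*(M,a)$ such that, under (3) and Conditions 2.1, 3.1 and 3.2, the following holds with probability at least $1-Ce^{-t}$. The matrix $\widehat B^o$ is the unique minimizer of $Q$ over $\mathbb D$, and*

$$\operatorname{supp}(\widehat B^o)=\operatorname{supp}(B_{\min}).$$

*In particular, $\widehat B(G)=\widehat B^o$ for every $G$ with $B_{\min}\subset G$.*

For very dense graphs we also use a *two-step estimator*. It takes a topological sort of a minimizer of the unpenalized loss, and then minimizes $Q$ among the DAGs consistent with that sort.

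**Corollary 3.1.** *Assume (3) and Condition 2.1. Suppose $B_{\min}$ is unique and its nonzero weights are at least $\tau$ in absolute value. Let $\Delta,\mu\in(0,1]$. In each case below, the estimator equals $\widehat B^o$ and has the support of $B_{\min}$ with probability at least $1-Ce^{-t}$.*

*(a) Suppose $\operatorname{gap}(\Sigma)\ge\Delta$, $\lambda=C_*\epsilon$ and*

$$n\ge C\Big(\frac{p^2}{\Delta^2}+\frac t{\tau^2}\Big).$$

*Then (1) succeeds if $\|B_{\min}\|_0\le p^2/t$, and the two-step estimator succeeds for any number of edges.*

*(b) Suppose $\operatorname{mar}(\Sigma)\ge\mu$, $\lambda=\sqrt{\tau\epsilon}$ and*

$$n\ge\frac{Ct}{\mu^2\tau^2}.$$

*Then (1) succeeds.*

**Gap condition** Condition 3.1(b) of [1] asks that

$$(1-\eta)\operatorname{tr}\Omega-(1+\eta)\operatorname{tr}\Omega_{\min}>\rho_\lambda(B_{\min})$$

for every competitor, where $\eta\ge4\sqrt{(s\log(3ep/s)+\log p)/n}$. Every trace is at least $p/M$, so this implies (2). Our Condition 3.2(a) deletes the factor $\sqrt{s\log(ep/s)+\log p}$.

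With $t=\log p$, our requirements on $\lambda$ and $\tau$ are those of [1]. That paper states the failure probability as $O(e^{-k\log p})$, where $k$ is the maximum in-degree. Here this corresponds to $t=k\log p$ and a larger $\lambda$. The resulting requirement $t\lesssim n\tau^2$ is unavoidable in general (Remark B.1).

**Margin condition** When the margin is bounded below, Theorem 3.1 needs only $\sqrt{\log p/n}\lesssim\lambda\lesssim\tau$, and so applies when $p\gg n$. The next result gives a family of examples. Its uniqueness assertion is due to Chang and Kim [3].

**Proposition 3.1.** *Let $(B,\Omega)$ represent $\Sigma$. Suppose that $\Omega_{jj}\ge\Omega_{ii}+\alpha$ on every edge $i\to j$, for some $\alpha\in(0,1]$. Then $B$ is the unique minimum-trace DAG and $\operatorname{mar}(\Sigma)\ge c\alpha$.*

For example, take a $k$-regular bipartite graph with no four-cycles, $k\ge2$, and direct all edges from one side to the other. Give the two sides error variances $1$ and $2$. By [16], the graph has a signing whose adjacency matrix has norm at most $2\sqrt{k-1}$. Use those signs with weights $\pm k^{-1/2}$. Then $\|B\|\le2$ and $B^2=0$, so (3) holds with $M=18$. Corollary 3.1(b) needs $n\gtrsim k\log p$, although the largest Markov blanket has $s=k^2$ nodes.

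## 4 The lower bound: Optimality among all estimators

### 4.1 Assumptions

Consider the matrices $\Sigma$ that satisfy (3) and have a unique minimum-trace DAG, with nonzero weights at least $\tau$ in absolute value and Markov blankets of size at most $s$. Let $\mathcal F_{\rm gap}$ contain those with $\operatorname{gap}(\Sigma)\ge\Delta$, and let $\mathcal F_{\rm mar}$ contain those with $\operatorname{mar}(\Sigma)\ge\mu$.

For a class $\mathcal F$, let $n^*(\mathcal F)$ be the least $n$ at which some estimator returns $\operatorname{supp}(B_{\min})$ with probability at least $2/3$ for every $\Sigma\in\mathcal F$.

### 4.2 Second main result: The minimax sample size

**Theorem 4.1.** *There are absolute constants $M_0,s_0$ with the following property. Let $M\ge M_0$, $s\ge s_0$, $p\ge p_0(M)$, $\Delta,\tau\in(0,1/4]$ and $\mu\in(0,10^{-5}]$. Then*

$$n^*(\mathcal F_{\rm gap})\asymp\frac{p^2}{\Delta^2}+\frac{\log p}{\tau^2},\qquad n^*(\mathcal F_{\rm mar})\asymp\frac{\log p}{\mu^2\tau^2}.$$

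*The lower bounds have absolute constants. They remain valid if the estimator is given a superstructure of degree at most $s_0$ that contains the moral graph.*

Neither rate depends on $s$.

**Approximate recovery** The term $p^2/\Delta^2$ is not caused by a few difficult edges. It comes from a family whose minimum-trace DAGs share one moral graph, have nonzero weights at least $1/3$ in absolute value, and differ pairwise in order $p$ edges. That many samples are therefore needed even if a small constant multiple of $p$ edge errors is allowed.

## 5 Proof outline

Each ordering $\pi$ determines one representation $(B_\pi,\Omega_\pi)$. Under the gap condition we show that the empirical loss of $B_\pi$ is within $Cp/\sqrt n$ of its mean for all $\pi$ at once. A union bound over the $p!$ orderings would lose a factor $\sqrt{\log p}$. To avoid it, we compute $B_\pi$ by projected gradient descent. The ordering enters each step only through the mask $1\{i\text{ precedes }j\}$, and these masks have VC dimension at most $p$. The iteration contracts, so a few approximate masks determine $B_\pi$ accurately. This gives metric entropy $O(p\log^2(e/\delta))$ at scale $\delta\sqrt p$, and chaining completes the argument.

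For the margin condition, and for selecting edges within a correct ordering, we compare each DAG directly with $\widehat B^o$. Such comparisons are standard for concave penalties in regression [22, 23]. The difficulty here is that the population gradient at $B_{\min}$ does not vanish on entries that point from descendants to ancestors. On the entries allowed by $\pi$, however, its norm is at most $M\|B_\pi-B_{\min}\|_F$. As a result, the total error is bounded by $C\nu\|B_\pi-B_{\min}\|_F^2$, with no term that grows with $p$.

For the lower bounds we construct a covariance matrix whose low-trace representations are exactly the independent sets of a given graph. The ordering constraints follow Karp's reduction from vertex cover to feedback arc set [13]. We apply this to the conflict graph [8] of a low-density parity-check code [9]. The result has exponentially many tied minimum-trace DAGs, any two of which differ in order $p$ places. Changing each parameter by order $\Delta/p$ makes any chosen one win by $\Delta$, and detecting which one requires order $p^2/\Delta^2$ samples.

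## 6 Discussion

Least-squares scoring learns minimum-trace DAGs at the optimal rate under either measure of separation. The two rates are far apart because the gap allows very different DAGs to be almost tied, while the margin does not.

**Computation** Our guarantees concern global minimizers. With all $b_v=1$, Proposition B.3 reduces maximum independent set to finding a minimum-trace DAG. The former is NP-hard at degree three [11]. So the latter is NP-hard even when $\Sigma$ is known and well-conditioned and the Markov blankets are bounded.

**Limitations** We have not optimized the dependence on $M$, and the tuning in Corollary 3.1(b) uses $\tau$. Condition 2.1 excludes the $\ell_1$ penalty, which [1] treats under incoherence. For that penalty we improve the ordering step only (Remark B.2). We do not address the nonidentifiable case of [1, Theorem 4.1].

---

# Supplementary Material

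Appendix A collects notation and standard tools. Appendix B states three propositions and deduces the main theorems from them. Appendix C proves these propositions, and Appendix D proves Lemma 2.1 and Proposition 3.1.

## A Preliminaries

Write $\mathbf x_j$ for the $j$th column of $\mathbf X$, and set $\widehat\Sigma=\mathbf X^T\mathbf X/n$ and $E=\widehat\Sigma-\Sigma$. The empirical and population losses are

$$\ell(B)=\tfrac12\operatorname{tr}\big[(I-B)^T\widehat\Sigma(I-B)\big],\qquad L(B)=\tfrac12\operatorname{tr}\big[(I-B)^T\Sigma(I-B)\big].$$

Thus $Q=\ell+\rho_\lambda$.

### A.1 Permutations

For an ordering $\pi$, write $i\prec j$ if $i$ comes strictly before $j$. Let $\mathcal P_\pi$ keep the entries $(i,j)$ of a matrix with $i\prec j$ and set the others to zero. Its range is $\mathbb D[\pi]$, and $\mathbb D=\bigcup_\pi\mathbb D[\pi]$.

Regressing each $X_j$ on its predecessors gives coefficients $B_\pi\in\mathbb D[\pi]$ and residual variances $\Omega_\pi$, and this pair represents $\Sigma$. Conversely, if $(B,\Omega)$ represents $\Sigma$ and $B\in\mathbb D[\pi]$, then each error is independent of the preceding variables, so $B=B_\pi$. Hence $\mathfrak D(\Sigma)=\{(B_\pi,\Omega_\pi)\}$, as in [1, Lemma A.1]. Let $\Pi_0=\{\pi:B_\pi=B_{\min}\}$, the set of topological sorts of $B_{\min}$.

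The normal equations give, for all $B\in\mathbb D[\pi]$,

$$\mathcal P_\pi\big[\Sigma(I-B_\pi)\big]=0,\qquad L(B)=\tfrac12\operatorname{tr}\Omega_\pi+\tfrac12\|\Sigma^{1/2}(B-B_\pi)\|_F^2.\tag{4}$$

The $j$th residual variance lies between $1/(\Sigma^{-1})_{jj}$ and $\Sigma_{jj}$, hence in $[1/M,M]$. Therefore $(I-B_\pi)(I-B_\pi)^T\preceq M\Sigma^{-1}$, and

$$\|I-B_\pi\|\le M.\tag{5}$$

In particular, the maximum in-degree $k$ of $B_{\min}$ satisfies $k\le M^2/\tau^2$.

If $\Sigma$ is block diagonal, so is each $B_\pi$. Traces and squared Frobenius distances then add over the blocks. Consequently the gap of $\Sigma$ is the least gap of a block, and the same holds for the margin.

### A.2 Regularizers

For a vector or matrix $z$, Condition 2.1 implies

$$\epsilon\|z\|_1\le a\sqrt\nu\,\rho_\lambda(z)+\sqrt{a\nu\rho_\lambda(z)}\,\|z\|_F.\tag{6}$$

Indeed, the entries of size at most $\lambda$ contribute at most $a\rho_\lambda(z)/\lambda$ to $\|z\|_1$. There are at most $a\rho_\lambda(z)/\lambda^2$ other entries. Apply Cauchy–Schwarz to those, and use $\epsilon/\lambda\le\sqrt\nu$.

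### A.3 Standard results

**(F1) Concentration** [21, Chapters 2 and 4]. For a fixed symmetric $A$ and $u>0$, Bernstein's inequality gives

$$|\operatorname{tr}(EA)|\le C\|A\|_F\big(\sqrt{u/n}+u/n\big)$$

with probability at least $1-2e^{-u}$. If $n\ge p$, then $\|E\|\le C\sqrt{p/n}$ with probability at least $1-2e^{-p}$.

**(F2) Matrix deviation** [14, Theorem 1.4]. Let $\mathbf G$ be an $n\times p$ standard Gaussian matrix, $g\sim\mathcal N_p(0,I)$, and $T\subset\mathbb R^p$ a bounded set containing $0$. With probability at least $1-e^{-u^2}$,

$$\sup_{x\in T}\big|\|\mathbf Gx\|_2-\sqrt n\|x\|_2\big|\le C\Big(\mathbb E\sup_{x\in T}\langle g,x\rangle+u\sup_{x\in T}\|x\|_2\Big).$$

**(F3) VC classes** [7; 21, Section 8.3]. Consider a class of $\{0,1\}$-valued functions with VC dimension at most $p$. For every probability measure and every $\delta\in(0,1)$, the class contains a $\delta$-net in $L^2$ of size at most $(2/\delta)^{Cp}$.

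**(F4) Codes** [9, Chapter 2]. There is an absolute $\delta_0>0$ such that the following holds for all large multiples $m$ of six. There are $m/2$ parity checks on $m$ bits, with six bits in each check and each bit in three checks, such that distinct solutions differ in at least $\delta_0m$ bits. There are at least $2^{m/2}$ solutions, called codewords.

**(F5) Testing** [19, Chapter 2]. Suppose $N$ distributions have pairwise Kullback–Leibler divergences at most $K$. If $N\ge16$ and $K\le\frac14\log N$, Fano's inequality shows that every test errs with probability at least $1/2$ under one of them. For any $N\ge2$, the maximal error is at least $e^{-K}/4$.

## B Outline of proofs

### B.1 Uniform control over orderings

**Proposition B.1.** *There are constants $C_0,C_1\ge1$ such that, if $n\ge C_0p^2$, then with probability at least $1-Ce^{-p}$ every $\pi$ satisfies*

$$\tfrac12\operatorname{tr}\Omega_\pi-\frac{C_1p}{\sqrt n}\le\min_{B\in\mathbb D[\pi]}\ell(B)\le\ell(B_\pi)\le\tfrac12\operatorname{tr}\Omega_\pi+\frac{C_1p}{\sqrt n}.$$

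### B.2 Comparison with the oracle

**Proposition B.2.** *Assume Condition 2.1, and suppose that $B_{\min}$ is unique with nonzero weights at least $\tau$ in absolute value. There are constants $c_0,C_2>0$ such that, if $\nu\le c_0$, the following hold with probability at least $1-Ce^{-t}$.*

*(i) $\operatorname{supp}(\widehat B^o)=\operatorname{supp}(B_{\min})$.*

*(ii) For every $\pi\in\Pi_0$, the unique minimizer of $Q$ over $\mathbb D[\pi]$ is $\widehat B^o$.*

*(iii) For every $\pi$ and every $B\in\mathbb D[\pi]$,*

$$Q(B)-Q(\widehat B^o)\ge\tfrac12\big(\operatorname{tr}\Omega_\pi-\operatorname{tr}\Omega_{\min}\big)-C_2\nu\|B_\pi-B_{\min}\|_F^2.$$

### B.3 Independent sets as representations

Let $H$ be a simple graph with vertex set $V$ and maximum degree at most $d$. Write $u\sim v$ for adjacency. Choose $b_v\in(0,1]$ for each vertex, and put $w_v=b_v^2/2$ and $w(J)=\sum_{v\in J}w_v$.

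Take independent centered Gaussian pairs $(U_v,W_v)$ with covariance $K(b_v)$, and define $2|V|$ observed variables by

$$K(b)=\begin{pmatrix}2&b\\b&1\end{pmatrix},\qquad X_v=U_v,\qquad X_{v'}=W_v+2\sum_{u\sim v}U_u.\tag{7}$$

Call their covariance $\Sigma(H,b)$. For an independent set $J$, let $B^J$ be the coefficient matrix of the following identities. The errors are in square brackets.

$$\begin{aligned}v\notin J:\quad&X_v=[U_v],&&X_{v'}=\tfrac{b_v}2X_v+2\sum_{u\sim v}X_u+\big[W_v-\tfrac{b_v}2U_v\big];\\v\in J:\quad&X_{v'}=2\sum_{u\sim v}X_u+[W_v],&&X_v=b_vX_{v'}-2b_v\sum_{u\sim v}X_u+[U_v-b_vW_v].\end{aligned}\tag{8}$$

**Proposition B.3.** *Put $T_0=\sum_v(3-w_v)$.*

*(i) For every independent set $J$, the matrix $B^J$ is a DAG that represents $\Sigma(H,b)$ with trace $T_0-w(J)$. Every other representation has trace at least $T_0-\max_Jw(J)+1$.*

*(ii) The support of $B^J$ contains $v'\to v$ exactly when $v\in J$. Its nonzero weights are at least $\min_vb_v/2$ in absolute value. Its moral graph depends only on $H$ and has degree at most $(d+1)^2$.*

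*(iii) The matrix $\Sigma(H,b)$ satisfies (3) with $M=3(1+2d)^2$. The divergence between the laws of one observation under $b$ and $\tilde b$ is at most $9\sum_v(b_v-\tilde b_v)^2$.*

### B.4 Proof of Theorem 3.1 and Corollary 3.1

Condition 3.1 gives $\nu\le2/C_*^2$, so Proposition B.2 applies when $C_*$ is large. By its parts (i) and (ii), it remains to show that $Q(B)>Q(\widehat B^o)$ whenever $B\in\mathbb D[\pi]$ and $\pi\notin\Pi_0$. We may assume that such a $\pi$ exists.

Under Condition 3.2(b), this follows from part (iii) once $C_*>2C_2$, because $B_\pi\ne B_{\min}$.

Under Condition 3.2(a), Lemma 2.1 gives $n\ge C_*^2p^2/M^2\ge C_0p^2$. So Proposition B.1 applies, and it fails with probability at most $Ce^{-p}\le Ce^{-t}$. Since $\rho_\lambda\ge0$,

$$Q(B)-Q(B_{\min})\ge\tfrac12\operatorname{gap}(\Sigma)-\frac{2C_1p}{\sqrt n}-\rho_\lambda(B_{\min})>0\tag{9}$$

once $C_*>4C_1$. Finally, $Q(B_{\min})\ge Q(\widehat B^o)$ by part (ii). This proves the theorem.

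For Corollary 3.1(a), the sample size gives $\lambda\le\tau/C_*$ and $C_*p/\sqrt n\le\Delta/2$. If $\|B_{\min}\|_0\le p^2/t$, then also

$$2\rho_\lambda(B_{\min})\le2aC_*^2p^2/n\le\Delta/2,$$

and the theorem applies. For the two-step estimator, (9) with zero penalty shows that the first step returns an ordering in $\Pi_0$. Proposition B.2(ii) holds for all these orderings at once, so the second step returns $\widehat B^o$.

For Corollary 3.1(b), we have $\epsilon/\lambda=\lambda/\tau=\sqrt{\epsilon/\tau}$ and $\nu=2\epsilon/\tau$. The sample size gives $\epsilon/\tau\le\mu/\sqrt C$, so Conditions 3.1 and 3.2(b) hold for large $C$. ∎

### B.5 Proof of Theorem 4.1

The upper bounds follow from Corollary 3.1 with $t=\log p$ and the $\ell_0$ penalty. For the lower bounds we construct three families. Each is padded to dimension $p$ with independent standard normal variables.

**The term $p^2/\Delta^2$.** Let $m$ be the largest multiple of six with $32m\le p$, and take the code in (F4). Give $H$ one vertex for each check and each of the $32$ assignments to its six bits that satisfy it. Join two vertices when they assign different values to a common bit. Then $|V|=16m$. Each check meets at most $13$ checks, including itself, so the degree is at most $416$.

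The vertices belonging to one check form a clique. Hence independent sets have size at most $m/2$. Those of size $m/2$ are exactly the sets $J_x$ of restrictions of a codeword $x$ to the checks. For distinct codewords $x,y$, at least $3\delta_0m/6$ checks contain a bit on which they differ. Therefore

$$|J_x\setminus J_y|\ge\delta_0m/2.\tag{10}$$

Put $\sigma=2\Delta/(\delta_0m)$, which is at most $1/4$ for large $p$. Under hypothesis $x$, use (7) with

$$w_v=\tfrac14+\sigma1\{v\in J_x\},\qquad b_v=\sqrt{2w_v}\in[2^{-1/2},1].$$

An independent set $J$ with $|J|<m/2$ has $w(J_x)-w(J)\ge1/4\ge\Delta$. For $y\ne x$, (10) gives

$$w(J_x)-w(J_y)=\sigma|J_x\setminus J_y|\ge\Delta.$$

By Proposition B.3, $B^{J_x}$ is the unique minimum-trace DAG and the gap is at least $\Delta$. Its nonzero weights exceed $1/3$ in absolute value. So the model belongs to $\mathcal F_{\rm gap}$ if $M_0=3\cdot833^2$ and $s_0=417^2$.

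Two hypotheses differ in at most $m$ of the parameters $b_v$, each by at most $\sqrt2\sigma$. Their $n$-sample divergence is thus at most

$$18nm\sigma^2=\frac{72n\Delta^2}{\delta_0^2m}.$$

There are at least $2^{m/2}$ hypotheses, with distinct supports. By (F5), every estimator fails with probability at least $1/2$ on one of them when $n\le cp^2/\Delta^2$. By (10), the supports differ pairwise in at least $\delta_0m$ entries, which also proves the statement on approximate recovery.

**The term $\tau^{-2}\log p$.** Consider the block

$$X_1=e_1,\qquad X_2=X_1+e_2,\qquad X_3=\theta X_1+X_2+e_3,$$

with independent standard normal errors and $\theta\in\{0,\tau\}$. Its covariance and precision matrices have trace at most $9$, so (3) holds with $M=9$.

The covariance has determinant one. So the residual variances $\omega_j$ of any ordering satisfy

$$\sum_j\omega_j-3=\sum_j(\omega_j-1-\log\omega_j).$$

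Every ordering other than $(1,2,3)$ has some $\omega_j\ge2$, since $\operatorname{var}X_2=2$, $\operatorname{var}X_3\ge3$ and $\operatorname{var}(X_3\mid X_1)=2$. The displayed DAG is therefore the unique minimum-trace DAG, with gap at least $1-\log2>1/4$.

Take $\lfloor p/3\rfloor$ independent blocks, exactly one of which has $\theta=\tau$. These hypotheses lie in $\mathcal F_{\rm gap}$, have distinct supports, and have pairwise divergence $n\tau^2$. By (F5), $n\ge c\tau^{-2}\log p$ is necessary. The larger of our two bounds is at least half their sum, which proves the claim for $\mathcal F_{\rm gap}$.

**The margin class.** Let $H$ be a single edge $uv$. Put $\theta=42\mu$ and

$$(b_u,b_v)=\big(2\tau,\,2\tau(1+\theta)\big).$$

Both parameters are at most $4\tau\le1$. The minimum-trace DAG is $B^{\{v\}}$, and its nonzero weights are at least $\tau$ in absolute value.

The representations $B^{\{u\}}$ and $B^\emptyset$ have excess trace at least $w_v-w_u\ge4\tau^2\theta$. By (8), their squared distance from $B^{\{v\}}$ is at most $\frac{21}4(b_u^2+b_v^2)\le168\tau^2$. The ratio is at least $\theta/42=\mu$. Every other representation has excess trace at least one. By (5) with $M=27$, its squared distance is at most $4\cdot54^2<10^5$. So the block has margin at least $\mu$.

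Take $\lfloor p/4\rfloor$ independent blocks and exchange $b_u$ and $b_v$ in exactly one of them. These hypotheses lie in $\mathcal F_{\rm mar}$ and have distinct supports. Their pairwise divergence is at most $144n\tau^2\theta^2$. By (F5), $n\ge c\log p/(\mu\tau)^2$ is necessary.

In each family, one fixed graph of degree at most $s_0$ contains all the moral graphs. Revealing it gives no information about the hypothesis. ∎

*Remark B.1.* The second family and the last assertion of (F5) show that every estimator has maximal error probability at least $e^{-n\tau^2}/4$ on $\mathcal F_{\rm gap}$.

*Remark B.2.* Inequality (9) uses only $\rho_\lambda\ge0$. Thus Condition 3.2(a) alone ensures, with probability at least $1-Ce^{-p}$, that every topological sort of $\widehat B(G)$ is a sort of $B_{\min}$. This holds for every nonnegative penalty, including $\ell_1$, and every $G$ with $B_{\min}\subset G$.

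## C Proofs of technical results

### C.1 Proof of Proposition B.1

Let $\mathcal B=\{B_\pi\}$ and $R_0=M^2\sqrt p$.

**Lemma C.1.** *The set $\mathcal B$ lies in the Frobenius ball of radius $R_0$ about zero. For $\delta\in(0,1]$, it can be covered by $\exp\{Cp\log^2(e/\delta)\}$ Frobenius balls of radius $\delta R_0$.*

*Proof.* Regard $1\{i\prec j\}$ as a function of $(i,j)\in[p]^2$. It equals $1\{\theta_j-\theta_i>0\}$, where $\theta\in\mathbb R^p$ lists the positions of the nodes. These functions are restrictions of homogeneous half-spaces in $\mathbb R^p$, so their VC dimension is at most $p$.

Put $\delta'=\delta/(2M^2)$. For a nonzero matrix $Y$, apply (F3) with the measure that gives $(i,j)$ mass $Y_{ij}^2/\|Y\|_F^2$. We obtain a set $\mathcal S(Y)$ of at most $(2/\delta')^{Cp}$ orderings such that

$$\text{for every }\pi\text{ there is }\pi'\in\mathcal S(Y)\text{ with }\|\mathcal P_{\pi'}Y-\mathcal P_\pi Y\|_F\le\delta'\|Y\|_F.\tag{11}$$

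Fix one such set for each $Y$, using any single ordering when $Y=0$.

Define

$$F(B)=B+M^{-1}\Sigma(I-B),\qquad q=1-M^{-2}.$$

By (3), $F$ is $q$-Lipschitz in Frobenius norm. Also $\|F(0)\|_F\le\sqrt p=(1-q)R_0$, so $F$ maps the ball of radius $R_0$ into itself. By (4), $B_\pi=\mathcal P_\pi F(B_\pi)$. This gives $\|B_\pi\|_F\le q\|B_\pi\|_F+(1-q)R_0$, proving the first claim.

Given $\pi$, start at $B^0=0$ and set $B^{l+1}=\mathcal P_{\pi_l}F(B^l)$, where $\pi_l\in\mathcal S(F(B^l))$ is supplied by (11). All iterates remain in the ball, and

$$\|B^{l+1}-B_\pi\|_F\le\delta'R_0+q\|B^l-B_\pi\|_F.$$

After $l=\lceil M^2\log(2/\delta)\rceil$ steps, the error is at most $q^lR_0+M^2\delta'R_0\le\delta R_0$.

The set of choices at each step depends only on the current iterate. As $\pi$ varies, there are therefore at most $(2/\delta')^{Cpl}$ possible values of $B^l$. They are the centers of the required cover. ∎

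We now chain over these covers. Moving their centers into $\mathcal B$ gives nets $\mathcal N_l\subset\mathcal B$ of radius $2^{1-l}R_0$, with $|\mathcal N_0|=1$ and $\log|\mathcal N_l|\le Cp(l+1)^2$. For $B\in\mathcal B$, let $B^{(l)}$ be a nearest point of $\mathcal N_l$. Since $\mathcal B$ is finite, $B^{(l)}=B$ for large $l$.

Put $\Psi(B)=(I-B)(I-B)^T$, so that $\ell(B)-L(B)=\frac12\operatorname{tr}(E\Psi(B))$. By (5),

$$\|\Psi(B^{(0)})\|_F\le M^2\sqrt p,\qquad\|\Psi(B^{(l)})-\Psi(B^{(l-1)})\|_F\le2M\|B^{(l)}-B^{(l-1)}\|_F\le C2^{-l}\sqrt p.$$

At level $l\ge1$ there are at most $|\mathcal N_l||\mathcal N_{l-1}|$ such differences. Apply (F1) to each of them, and to the initial term at level $0$, with $u=C'p(l+1)^2$. For large $C'$, the total failure probability is at most $\sum_{l\ge0}2e^{-p(l+1)^2}\le Ce^{-p}$. Summing along the chain and using $n\ge p$ gives

$$\max_\pi|\ell(B_\pi)-L(B_\pi)|\le C\sqrt p\sum_{l\ge0}2^{-l}\Big[(l+1)\sqrt{\frac pn}+(l+1)^2\frac pn\Big]\le\frac{Cp}{\sqrt n}.\tag{12}$$

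It remains to minimize within an ordering. By (F1), we may assume that $\|E\|\le C\sqrt{p/n}\le1/(2M)$. For $D\in\mathbb D[\pi]$, (4) and (5) give

$$\begin{aligned}\ell(B_\pi+D)-\ell(B_\pi)&=-\langle E(I-B_\pi),D\rangle+\tfrac12\operatorname{tr}(D^T\widehat\Sigma D)\\&\ge-M\sqrt p\,\|E\|\|D\|_F+\frac{\|D\|_F^2}{4M}\ \ge\ -M^3p\|E\|^2.\end{aligned}$$

Since $n\ge p^2$, the last term is at least $-Cp^2/n\ge-Cp/\sqrt n$. Combine this with (12) and $L(B_\pi)=\frac12\operatorname{tr}\Omega_\pi$. ∎

### C.2 Proof of Proposition B.2

Let $S=\operatorname{supp}(B_{\min})$. Let $S_j$ be the parent set of $j$, and put $k_j=|S_j|\le k$. From $\nu\ge2\epsilon/\tau$ and $k\le M^2/\tau^2$, we have

$$\epsilon\le\epsilon/\tau\le\nu/2,\qquad\epsilon\sqrt k\le M\nu/2,\qquad k/n\le M^2\nu^2.\tag{13}$$

For small $c_0$, it follows that $k\le n/2$ and $t\le n/100$. Define

$$Z=\Sigma(I-B_{\min}),\qquad\widehat Z=\widehat\Sigma(I-\widehat B^o).$$

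Both vanish on $S$ by the normal equations.

**Lemma C.2.** *With probability at least $1-Ce^{-t}$,*

$$\big|n^{-1/2}\|\mathbf Xz\|_2-\|\Sigma^{1/2}z\|_2\big|\le C\epsilon\|z\|_1\quad\text{for all }z\in\mathbb R^p,\tag{14}$$

$$\|\widehat B^o-B_{\min}\|_\infty\le C\epsilon,\tag{15}$$

$$|\widehat Z_{ij}-(1-k_j/n)Z_{ij}|\le C\epsilon\quad\text{for all }i,j.\tag{16}$$

*Proof.* For (14), apply (F2) with $u=\sqrt t$ to the image of the unit $\ell_1$ ball under $\Sigma^{1/2}$. This set has Gaussian width at most $C\sqrt{\log p}$ and radius at most $\sqrt M$. Extend to all $z$ by homogeneity.

For (15), fix $i\in S_j$. Given $\mathbf X_{S_j}$, the error in the $i$th coefficient is centered Gaussian with variance at most $M/\xi$. Here $\xi$ is the residual sum of squares from regressing $\mathbf x_i$ on the other parents, so

$$\xi\sim\operatorname{var}(X_i\mid X_{S_j\setminus i})\,\chi^2_{n-k_j+1}.$$

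Thus $\xi\ge n/(4M)$ except with probability $e^{-n/32}\le e^{-3t}$. A Gaussian tail bound gives (15) for this entry with failure probability at most $Ce^{-3t}$.

For (16), let $\eta_i,\eta_j$ be the population residuals of $X_i,X_j$ given $X_{S_j}$. They are independent of $X_{S_j}$, have variances at most $M$, and have covariance $Z_{ij}$. The quantity $n\widehat Z_{ij}$ is the inner product of their sample vectors after projection onto the orthogonal complement of the columns of $\mathbf X_{S_j}$. By rotational invariance, it is distributed as a sum of $n-k_j$ independent copies of $\eta_i\eta_j$. By Bernstein's inequality, it is within $C(\sqrt{nt}+t)\le Cn\epsilon$ of its mean, except with probability $2e^{-3t}$.

A union bound finishes the proof, since $p^2e^{-3t}\le e^{-t}$. ∎

The rest of the argument is deterministic on this event. For small $c_0$, (13), (15) and $\lambda\le\tau\sqrt\nu$ give

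$$|\widehat B^o_{ij}|\ge a\lambda+\tau/2\qquad\text{for }(i,j)\in S.\tag{17}$$

This proves (i).

**Step 1: Reduction to bounded columns.** Call $B$ *reduced* if each of its columns $\beta_j$ satisfies

$$\frac1{2n}\|\mathbf x_j-\mathbf X\beta_j\|_2^2+\rho_\lambda(\beta_j)\le\frac1{2n}\|\mathbf x_j\|_2^2.$$

Replacing a column that violates this by zero strictly lowers $Q$ and preserves membership in $\mathbb D[\pi]$. So it suffices to prove (iii), and the inequality $Q(B)>Q(\widehat B^o)$ for $B\ne\widehat B^o$ in (ii), when $B$ is reduced.

By (14), $\|\mathbf x_j\|_2\le C\sqrt n$. A reduced matrix therefore has $\rho_\lambda(\beta_j)\le C$ and $\|\mathbf X\beta_j\|_2\le C\sqrt n$. Now (14) and (6) give

$$M^{-1/2}\|\beta_j\|_2\le C+C\sqrt\nu\,(1+\|\beta_j\|_2).$$

Hence $\|\beta_j\|_2\le C$ for small $c_0$. The columns of $\widehat B^o$ have norm at most $M+C\epsilon\sqrt k\le C$.

Fix $\pi$ and a reduced $B\in\mathbb D[\pi]$. Put

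$$D=B-\widehat B^o,\qquad r=\|B_\pi-B_{\min}\|_F,\qquad P=\rho_\lambda(B_{S^c}),$$

where $B_{S^c}$ is $B$ with its entries in $S$ set to zero. The columns $D_j$ of $D$ have norm at most $C$, and $D_{S^c}=B_{S^c}$.

**Step 2: The empirical loss.** We have

$$\ell(B)-\ell(\widehat B^o)=-\langle\widehat Z,D\rangle+\frac1{2n}\|\mathbf XD\|_F^2.$$

By (4), $\mathcal P_\pi Z=\mathcal P_\pi[\Sigma(B_\pi-B_{\min})]$, so $\|\mathcal P_\pi Z\|_F\le Mr$. The matrices $Z,\widehat Z$ vanish on $S$, and $D_{S^c}\in\mathbb D[\pi]$. Thus (16) implies

$$|\langle\widehat Z-Z,D\rangle|\le C\epsilon\|D_{S^c}\|_1+\frac knMr\|D\|_F.$$

For the quadratic term, use (14) and the inequality $x^2\ge y^2-2y|x-y|$ for $y\ge0$:

$$\begin{aligned}\frac1n\|\mathbf XD_j\|_2^2&\ge\|\Sigma^{1/2}D_j\|_2^2-C\epsilon\|D_j\|_1\|D_j\|_2\\&\ge\|\Sigma^{1/2}D_j\|_2^2-C\epsilon\sqrt k\|D_j\|_2^2-C\epsilon\|(D_j)_{S_j^c}\|_1.\end{aligned}$$

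The second line uses $\|D_j\|_2\le C$.

The $\ell_1$ terms above add up to $C\epsilon\|D_{S^c}\|_1$. By (6) and Young's inequality, this is at most $P+C\nu\|D\|_F^2$ for small $c_0$. Also,

$$-\langle Z,D\rangle+\tfrac12\|\Sigma^{1/2}D\|_F^2=L(B_{\min}+D)-L(B_{\min}).$$

Using (13), we conclude that

$$\ell(B)-\ell(\widehat B^o)\ge L(B_{\min}+D)-L(B_{\min})-P-C\nu\big(\|D\|_F^2+r^2\big).\tag{18}$$

**Step 3: The penalty.** On $S$, an entry of $B$ has the same penalty as the entry of $\widehat B^o$ unless $|B_{ij}|<a\lambda$. In that case (17) gives $|D_{ij}|\ge\tau/2$, and the penalty decreases by at most $a\lambda^2\le4a\nu D_{ij}^2$. Therefore

$$\rho_\lambda(B)-\rho_\lambda(\widehat B^o)\ge P-4a\nu\|D\|_F^2.\tag{19}$$

**Step 4: The population loss.** The matrix $B_{\min}+D=B-(\widehat B^o-B_{\min})$ need not lie in $\mathbb D[\pi]$. Write it as $B'+R$, where $B'=\mathcal P_\pi(B_{\min}+D)$.

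The remainder $R$ is supported on the edges of $B_{\min}$ that $\pi$ reverses, and its entries are at most $C\epsilon$ in size by (15). The matrix $B_\pi$ vanishes on these edges, so there are at most $r^2/\tau^2$ of them. Hence

$$\|R\|_F\le C\epsilon r/\tau\le C\nu r,\qquad\langle Z,R\rangle=0.$$

Put $h=\|B'-B_\pi\|_F$. Then $\|B'-B_{\min}\|_F\le r+h$, and $\|D\|_F\le2r+h$ for small $c_0$. By convexity of $L$ and the identity $\Sigma(I-B')=Z-\Sigma(B'-B_{\min})$,

$$L(B'+R)\ge L(B')+\langle\Sigma(B'-B_{\min}),R\rangle\ge L(B')-C\nu r(r+h).$$

By (4), $L(B')\ge\frac12\operatorname{tr}\Omega_\pi+h^2/(2M)$. Add (18) and (19), substitute these bounds, and take $c_0$ small enough to absorb the terms $C\nu h^2$. This gives

$$Q(B)-Q(\widehat B^o)\ge\tfrac12\big(\operatorname{tr}\Omega_\pi-\operatorname{tr}\Omega_{\min}\big)-C_2\nu r^2+\frac{h^2}{4M},$$

which proves (iii). If $\pi\in\Pi_0$, then $r=0$, $R=0$ and $h=\|B-\widehat B^o\|_F$, which proves (ii). ∎

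### C.3 Proof of Proposition B.3

**(i)** Let $J$ be independent. Order the observed variables in four consecutive groups:

$$\{v:v\notin J\},\quad\{v':v\in J\},\quad\{v:v\in J\},\quad\{v':v\notin J\}.$$

Neighbours of vertices in $J$ lie outside $J$, so every edge in (8) points forward. The bracketed errors are independent. The two belonging to $v$ have total variance $3-w_v$ if $v\notin J$, and $3-2w_v$ if $v\in J$. Thus $B^J$ is a representation with trace $T_0-w(J)$.

Now fix any ordering $\pi$. Call $v\in V$ *late* if $u'\prec v$ for some $u\sim v$. Let $J$ be the set of vertices that are not late and satisfy $v'\prec v$. This set is independent, since adjacent $u,v\in J$ would give

$$u'\prec u\prec v'\prec v\prec u'.$$

If no vertex is late, every edge in (8) respects $\pi$, and so $B_\pi=B^J$.

In general, let $\mathsf P_v$ be the orthogonal projection in $L^2$ onto $\operatorname{span}(U_v,W_v)$. These subspaces are mutually orthogonal. Writing $e_j$ for the residuals under $\pi$, we get

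$$\operatorname{tr}\Omega_\pi=\sum_{v\in V}T_v,\qquad T_v=\sum_j\|\mathsf P_ve_j\|_{L^2}^2.$$

Each term of $T_v$ is at least the squared distance from $\mathsf P_vX_j$ to $\operatorname{span}\{\mathsf P_vX_i:i\prec j\}$. The only nonzero projections are

$$\mathsf P_vX_v=U_v,\qquad\mathsf P_vX_{v'}=W_v,\qquad\mathsf P_vX_{u'}=2U_v\quad(u\sim v).$$

There are three cases.

- If $v\in J$, the nodes $v',v$ are the first two of these. So $T_v\ge1+(2-b_v^2)=3-2w_v$.
- If $v$ is not late and $v\notin J$, the node $v$ is first. So $T_v\ge2+\operatorname{var}(W_v\mid U_v)=3-w_v$.
- If $v$ is late, consider the earliest $u'$ with $u\sim v$. The only nonzero projection that can precede it is $W_v$. So $T_v\ge4\operatorname{var}(U_v\mid W_v)\ge4\ge(3-w_v)+1$.

Summing, $\operatorname{tr}\Omega_\pi$ is at least $T_0-w(J)$ plus the number of late vertices. This proves (i).

**(ii)** The claims about the support and the weights can be read from (8). For either status of $v$, the moral edges produced by the two equations form the clique on $\{v,v'\}\cup\{u:u\sim v\}$. Each node lies in at most $d+1$ such cliques, and each has at most $d+1$ other nodes.

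**(iii)** The eigenvalues of $K(b)$ lie in $[1/3,3]$. The linear map in (7) is $\begin{pmatrix}I&0\\2A_H&I\end{pmatrix}$, where $A_H$ is the adjacency matrix of $H$. This map and its inverse have norm at most $1+2d$, which gives (3).

The map is invertible and does not depend on $b$, so the divergence is the sum of the divergences of the pairs. For $K=K(b_v)$ and $\tilde K=K(\tilde b_v)$, the sum of the divergences in the two directions is

$$\tfrac12\operatorname{tr}\big[\tilde K^{-1}(K-\tilde K)K^{-1}(K-\tilde K)\big]\le\tfrac92\|K-\tilde K\|_F^2=9(b_v-\tilde b_v)^2.\qquad∎$$

## D Auxiliary results

### D.1 Proof of Lemma 2.1

Move from an ordering in $\Pi_0$ to one outside $\Pi_0$ by adjacent transpositions, and consider the first step that leaves $\Pi_0$. Only the two transposed nodes change their sets of predecessors. The residual variance of one does not increase, and that of the other increases by at most $M$. The new representation therefore has trace at most $\operatorname{tr}\Omega_{\min}+M$. ∎

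### D.2 Proof of Proposition 3.1

Fix $\pi$, and put $g=\operatorname{tr}\Omega_\pi-\operatorname{tr}\Omega$ and $D=B_\pi-B$. Let $R$ be the restriction of $B_\pi$ to the entries $(i,j)$ for which $i$ is a descendant of $j$ in $B$.

Set $T=(I-B)^{-1}(I-B_\pi)$, so that $\Omega_\pi=T^T\Omega T$. With $A=A(z)=\{i:\Omega_{ii}>z\}$, we have

$$g=\sum_i\Omega_{ii}\big(\|T_{i\cdot}\|_2^2-1\big)=\int_0^\infty\big(\|T_{AA}\|_F^2-|A|+\|T_{AA^c}\|_F^2\big)\,dz.$$

No edge of $B$ leaves $A$, so $(I-B)_{AA}T_{A\cdot}=(I-B_\pi)_{A\cdot}$. It follows that $\det T_{AA}=1$, and hence $\|T_{AA}\|_F^2\ge|A|$ by the arithmetic–geometric mean inequality. By (5), it also follows that $\|T_{AA^c}\|_F\ge\|(B_\pi)_{AA^c}\|_F/M$. Each position in the support of $R$ lies in $A\times A^c$ for an interval of $z$ of length at least $\alpha$. Therefore

$$g\ge\alpha\|R\|_F^2/M^2.\tag{20}$$

The matrix $Z=\Sigma(I-B)=(I-B)^{-T}\Omega$ vanishes at $(i,j)$ unless $i=j$ or $i$ is a descendant of $j$. So $\langle Z,D\rangle=\langle Z,R\rangle$. Since $R\in\mathbb D[\pi]$, (4) shows that this equals $\langle\Sigma D,R\rangle$. From $g=-2\langle Z,D\rangle+\|\Sigma^{1/2}D\|_F^2$ we now obtain

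$$\frac{\|D\|_F^2}M\le g+2M\|D\|_F\|R\|_F\le g+\frac{\|D\|_F^2}{2M}+2M^3\|R\|_F^2.$$

Together with (20), this gives $\|B_\pi-B\|_F^2\le2M(1+2M^5/\alpha)\,g$ for every $\pi$. Both claims follow. ∎
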